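# FedUnmix: The Workload of Soft Clustered Federated Learning with Proximal Local Updating

Claude

*Autonomous unpublished manuscript*

## Abstract

In soft clustered federated learning, the risk of each client is a mixture of $S$ cluster risks. **FedSoft** reduces client workload by using one proximal task to update many cluster models at once. We ask whether a task can really serve several clusters, and how many tasks are needed in total. For smooth, strongly convex risks and every full-rank mixing matrix, we determine the number of tasks per digit of accuracy up to a factor $S^{o(1)}$. This number is a sum over clusters, and it is attained by **FedUnmix**, which trains the clusters separately. For uniformly random mixtures on $O(S)$ clients and condition number $\kappa$, the workload is $\Theta(S^2\sqrt\kappa\log(1/\epsilon))$ tasks. Hard clustering needs only $S$.

## 1 Introduction

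Clustered federated learning (FL) trains one model for each of $S$ source distributions. In *hard* clustered FL, each client holds data from a single source (Ghosh et al. 2020). In *soft* clustered FL it holds a mixture, and the obvious training scheme gives it $S$ jobs per round (Marfoq et al. 2021).

Ruan and Joe-Wong (2022) identified this growth in workload as a central obstacle and designed **FedSoft** to avoid it. A FedSoft client solves a single proximal problem on its whole risk, and the server reuses the solution for several clusters. Their guarantee for the cluster risks has an error floor, so it does not tell us how much work accurate cluster models require.

This leaves two questions. First, *can one task do the work of several?* Fewer tasks per round are a real saving only if they do not cause proportionally more rounds. Such a saving is not absurd: we exhibit mixtures for which, with quadratic risks, $2S-1$ tasks yield all $S$ cluster gradients at $S$ different points.

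Second, *which property of the mixture governs the workload?* A nearly pure client almost solves a cluster's problem alone. A few random clients give a rough gradient, and $S$ clients give an exact one. An algorithm may combine all of these resources.

We answer both questions through one quantity, the *leakage* $\sigma_s(r)$. It measures how well $r$ randomly chosen clients can isolate cluster $s$. Leakage is the value of a zero-sum game. The strategy of one player is a client sampling rule, from which we build an algorithm. The strategy of the other is a Gram matrix, from which we build a hard instance.

Our *contributions* are as follows. We prove a lower bound for every mixing matrix that is additive over clusters. It holds for all randomized algorithms, even with exact local solvers and known mixture weights. We match it up to a factor $S^{o(1)}$ that depends on neither the matrix nor the condition number. We then evaluate the bounds for several mixture patterns. Under FedSoft's random partition with $O(S)$ clients they are tight up to constants, and the factor $S$ saved in each round must be repaid in the number of rounds.

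## 2 Related Works

Earlier work falls into three groups.

The first group designs algorithms for mixtures. Besides FedSoft, it includes **FedEM** (Marfoq et al. 2021) and **FedSPD** (Lin, Yağan, and Joe-Wong 2025). The latter paper observes that FedSoft's updates are biased toward mixtures of the optimal centers. FedEM and FedSPD reweight or split individual samples, whereas we study clients that optimize their whole risk, as in FedSoft. We know of no earlier lower bound on the workload in this setting.

The second group proves oracle lower bounds from Nesterov's (2004) tridiagonal chain. Arjevani and Shamir (2015) treat communication rounds, Woodworth and Srebro (2016) treat finite sums with proximal oracles, and Hanzely et al. (2020) treat a penalized personalization objective. For $n$ clients with average Hessian dissimilarity $\delta$, the rate $n^{3/4}\sqrt{\delta/\mu}$ is known to be nearly tight (Khaled and Jin 2023; Lin et al. 2023). Wang (2026) extends the lower bound to adaptive client selection by zero-respecting algorithms. These works have one objective, and their hard instances place each link of the chain on chosen clients. Here there are $S$ objectives, and a prescribed matrix spreads every link over the clients.

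The third group supplies our tools. FedUnmix uses control variates (Johnson and Zhang 2013), the corrected local step of **DANE** (Shamir, Srebro, and Zhang 2014), and the accelerated proximal extragradient scheme of Monteiro and Svaiter (2013). Kovalev et al. (2022) combine the last two ideas under similarity. Our lower bound uses the Fock space operators of free probability (Voiculescu, Dykema, and Nica 1992). It handles arbitrary algorithms by conditioning on a random rotation, in the spirit of Chewi et al. (2023). Theorem 3 uses the small-ball method (Lecué and Mendelson 2017), and the algorithm in Theorem 5 adapts Lagrange coded computing (Yu et al. 2019).

## 3 Formulation and Algorithm

**Mixture of risks.** There are $S\ge2$ cluster risks $F_s:\mathbb R^d\to\mathbb R$ with minimizers $c_s^*$. Client $k\in[N]$ has risk
$$f_k=\sum_{s=1}^S u_{ks}F_s ,$$
where the probability vector $u_k$ is row $k$ of a matrix $U$. The server knows $U$, which has rank $S$. It also knows the constants and points in the following assumptions.

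**Assumption 1.** (Curvature) Every $F_s$ is $\mu$-strongly convex and $L$-smooth, and $\kappa=L/\mu\ge2$.

**Assumption 2.** (Initialization) The server holds points $c_s^0$ with $\|c_s^0-c_s^*\|\le1$.

**Local tasks.** A *task* is a triple $(k,c,\lambda)$ with $c\in\mathbb R^d$ and $\lambda\in[0,\infty]$. Client $k$ returns
$$w=\operatorname{argmin}_x\Big\{f_k(x)+\frac\lambda2\|x-c\|^2\Big\},\qquad f_k(w),\qquad \nabla f_k(w).$$
For $\lambda=\infty$ we set $w=c$, so a gradient query is a task. A FedSoft update is also a task, because a weighted sum of squared distances is a single squared distance up to scaling and a constant.

The *workload* $\mathsf T(\epsilon)$ is the least worst-case expected number of tasks with which a randomized, adaptive server can output $\hat c_1,\dots,\hat c_S$ satisfying
$$\mathbb P(\|\hat c_s-c_s^*\|\le\epsilon)\ge2/3\quad\text{for each }s.$$
The worst case ranges over all dimensions and all instances satisfying the assumptions. We always take $\epsilon\le1/4$. Asymptotic notation hides only absolute constants.

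**Leakage.** Let $\mathcal B_r$ be the set of vectors $\beta=\sum_k\alpha_ku_k$ with at most $r$ nonzero real coefficients $\alpha_k$. Define
$$\sigma_s(r)^2=\inf_{\pi}\ \sup_{\|z_1\|,\dots,\|z_S\|\le1}\ \mathbb E_{\beta\sim\pi}\Big\|z_s-\sum_j\beta_jz_j\Big\|^2. \tag{1}$$
Here $\pi$ ranges over finitely supported distributions on $\mathcal B_r$, and the $z_j$ lie in any Euclidean space. Leakage is at most $1$, is nonincreasing in $r$, and vanishes at $r=S$. Set
$$\omega_s(r)=\log\Big(1+\frac1{\sqrt{\kappa\,\sigma_s(r)}}\Big),\qquad \Lambda_s=\max_{r\ge1}\frac r{\omega_s(r)}, \tag{2}$$
with $\omega_s(r)=\infty$ when $\sigma_s(r)=0$. If $\kappa\sigma_s(r)\ge1$, the ratio in (2) is $\Theta(r\sqrt{\kappa\sigma_s(r)})$.

**Algorithm design.** FedUnmix treats one cluster $s$ at a time. For $m\ge\mu$, a pair $(y,g)$ defines an *$m$-problem*, which is to minimize the $m$-strongly convex function
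$$\Psi(x)=F_s(x)+\frac{m-\mu}2\|x-y\|^2+\langle g-\nabla F_s(y),x-y\rangle .$$
Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. A solver has *accuracy $\tau$* if, on every $m$-problem, its output satisfies
$$\|\nabla\Psi(\hat x)\|_{L^2}\le\tau m\,\|y-\operatorname{argmin}\Psi\|. \tag{3}$$

Let $r(\delta)$ be the least $r\ge1$ with $L\sigma_s(r)<\delta$. Draw fresh coefficients $\alpha$ from a sufficiently good distribution in (1) for this $r$, and put
$$G_\delta(x)=g+(m-\mu)(x-y)+\sum_k\alpha_k\big(\nabla f_k(x)-\nabla f_k(y)\big).$$
This costs at most $2r(\delta)$ tasks. Applying (1) to $z_j=(\nabla F_j(x)-\nabla F_j(y))/(L\|x-y\|)$ gives
$$\|G_\delta(x)-\nabla\Psi(x)\|_{L^2}\le\delta\|x-y\|. \tag{4}$$

**Algorithm 1: FedUnmix routines for an $m$-problem $(y,g)$**

```
LOCAL
 1  k = a client with the largest u_ks;  λ = m − μ + 2Lσ_s(1)
 2  return the solution of task (k, y + (∇f_k(y) − g)/λ, λ)

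ACCELERATE(a, τ, INNER)     INNER has accuracy 1/4 on (m/a²)-problems
 3  δ = a²τm/15;  n = 1 + ⌈(2/a) log(48/(a⁶τ²))⌉
 4  v_0 = y;  x_0 = INNER(y, g)
 5  for t = 1, ..., n
 6      y_t = (x_{t−1} + a v_{t−1})/(1 + a)
 7      x_t = INNER(y_t, G_δ(y_t))
 8      v_t = (1 − a) v_{t−1} + a x_t − (a/m) G_δ(x_t)
 9  return x_n

SQUARE(τ, INNER)            INNER has accuracy τ on m-problems
10  δ = τ²m/2;  x = INNER(y, g)
11  return INNER(x, G_δ(x))
```

The server first obtains $\nabla F_s(c_s^0)$ exactly from $S$ clients. It then solves the $\mu$-problem $(c_s^0,\nabla F_s(c_s^0))$, for which $\Psi=F_s$, by nesting the three routines as specified in Appendix A.3. Deeper calls are more strongly regularized, so they tolerate more leakage and contact fewer clients.

## 4 Complexity Analysis

We first record two properties of leakage. All proofs are in the appendix, and $\Pi_W$ denotes orthogonal projection onto $W$.

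**Lemma 1.** (One client) Let $\iota_s=1-\max_ku_{ks}$. Then $\iota_s\le\sigma_s(1)\le2\iota_s$.

**Lemma 2.** (Masking vectors) Suppose $\sigma=\sigma_s(r)>0$. There are a unit vector $e_0$ and vectors $z_1,\dots,z_S$ in the unit ball of $\mathbb R^{S+1}$, with $z_s=\sigma e_0$, that have the following property. If $W$ is spanned by at most $r$ of the vectors $y_k=\sum_ju_{kj}z_j$, then $\|\Pi_We_0\|^2\le1/2$.

We use these vectors as the links of a chain. Any $r$ clients see at most half of each link, so $r$ consecutive tasks advance only a bounded number of links on average.

**Theorem 1.** (Necessary workload) There is an absolute constant $c_0>0$ such that, for every $U$, $\kappa$ and $\epsilon$,
$$\mathsf T(\epsilon)\ge\frac12\sum_{s=1}^S\max_{r\ge1}\ r\left\lfloor\frac{c_0\log(1/(3\epsilon))}{\omega_s(r)}\right\rfloor .$$
The bound persists if the server also receives $B$ bits of arbitrary advice, for any $B$ that does not depend on $d$.

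The advice can include all the sample counts that FedSoft clients report in a run of any fixed length. The hard instance also allows the cluster optima to be arbitrarily far apart, so the good initialization assumed by Ruan and Joe-Wong does not help.

**Theorem 2.** (Sufficient workload) There is a factor $\Gamma=\exp\big(O(\sqrt{\log(12S)\log\log(12S)})\big)=S^{o(1)}$ such that, for every $U$, $\kappa$ and $\epsilon$, FedUnmix gives
$$\mathsf T(\epsilon)\le2S^2+\Gamma\sum_{s=1}^S\Lambda_s\log\frac\kappa\epsilon .$$

**Corollary 1.** For every $U$ and $\kappa$,
$$\frac{c_0}2\sum_s\Lambda_s\le\liminf_{\epsilon\to0}\frac{\mathsf T(\epsilon)}{\log(1/\epsilon)}\le\limsup_{\epsilon\to0}\frac{\mathsf T(\epsilon)}{\log(1/\epsilon)}\le\Gamma\sum_s\Lambda_s .$$

FedUnmix never uses a task for two clusters. Hence sharing tasks improves the worst-case cost per digit by at most $S^{o(1)}$. For fixed $S$, the characterization is tight up to constants, uniformly in $U$, $N$ and $\kappa$.

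These results do not conflict with FedSoft's linear convergence theorem. That theorem concerns the minimizer of a joint penalized objective, whose centers need not be the $c_s^*$.

## 5 Mixture Patterns

Two baselines are useful. If every cluster has a pure client, $S$ tasks with $\lambda=0$ solve the problem exactly. For arbitrary $U$, the server can compute each cluster gradient from $S$ clients and run Nesterov's method with restarts, which gives
$$\mathsf T(\epsilon)=O\big(S^2\sqrt\kappa\log(1/\epsilon)\big). \tag{5}$$

**Two clusters.** For $S=2$, only $r=1$ contributes to (2). By Lemma 1, $\Lambda_s=\Theta(\sqrt{\kappa\iota_s})$ whenever $\kappa\iota_s\ge1$. This is the familiar similarity rate with dissimilarity $L\iota_s$. The lower bound shows that only the purest client matters, however many other mixing ratios are available. The 10:90, 30:70 and linear partitions of Ruan and Joe-Wong have $\iota_s=0.1$, $0.3$ and $0.005$, respectively.

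**Random partition.** For $S>2$, their experiments draw the rows of $U$ independently and uniformly from the simplex.

**Theorem 3.** (Random mixtures) There are absolute constants $c_1,\epsilon_0>0$ with the following property. Suppose $N\ge S$ and $\log^2(eN/S)\le c_1S$. With probability at least $1-9e^{-S/1024}$ over the random partition, for all $\kappa\ge2$ and $\epsilon\le\epsilon_0$,
$$\mathsf T(\epsilon)=\Omega\left(\frac{S^2\sqrt\kappa\,\log(1/\epsilon)}{\log^2(eN/S)}\right).$$

For $N=O(S)$ this matches (5). With one task per client per round, every algorithm then needs $\Omega(S\sqrt\kappa\log(1/\epsilon))$ rounds. With $S$ gradients per client per round, $O(\sqrt\kappa\log(1/\epsilon))$ rounds suffice.

**Ring partition.** Let $N=S$ be odd and $u_k=(e_k+qe_{k+1})/(1+q)$, with indices modulo $S$. Each client mixes two neighboring clusters.

**Theorem 4.** (Ring mixtures) For $1/9\le q\le1$ and $1\le r<S$,
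$$q^r\sqrt{1-r/S}\le\sigma_s(r)\le q^r,\qquad \Lambda_s=\Theta\Big(\sqrt\kappa\,\min\Big\{S,\frac1{1-q}\Big\}\Big).$$

An exact cluster gradient needs all $S$ clients for every such $q$. Nevertheless, a 30:70 ring costs $S^{1+o(1)}\sqrt\kappa$ tasks per digit, while a 50:50 ring costs $\Theta(S^2\sqrt\kappa)$. Thus the sparsity patterns of $U$ and $U^{-1}$ do not determine the workload.

**Quadratic risks.** Quadratics are usually the hardest smooth, strongly convex functions. Here they are not, because they can permit sharing.

**Theorem 5.** (Sharing for quadratics) For each $S\ge16$ there is a positive mixing matrix with $N=2S-1$ for which $\mathsf T(\epsilon)=\Theta(S^2\sqrt\kappa\log(1/\epsilon))$ for all $\epsilon\le\epsilon_0$. For the same matrix, $O(S\sqrt\kappa\log(1/\epsilon))$ tasks suffice when all risks are quadratic.

## 6 Conclusion

The workload of soft clustered FL with proximal tasks is governed by the leakage of the mixing matrix. Up to a factor $S^{o(1)}$, it is the sum of the workloads of the individual clusters. We have not removed this factor for general matrices. Our bounds concern exact risks, and the hard instances have very large dimension. They leave open the savings available in low dimension, or from clients that classify and reweight individual samples.

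## References

- Arjevani, Y.; Shamir, O. 2015. Communication complexity of distributed convex learning and optimization. *NeurIPS*.
- Chewi, S.; de Dios Pont, J.; Li, J.; Lu, C.; Narayanan, S. 2023. Query lower bounds for log-concave sampling. *FOCS*.
- Devroye, L.; Györfi, L.; Lugosi, G. 1996. *A Probabilistic Theory of Pattern Recognition*. Springer.
- Ghosh, A.; Chung, J.; Yin, D.; Ramchandran, K. 2020. An efficient framework for clustered federated learning. arXiv:2006.04088.
- Hanzely, F.; Hanzely, S.; Horváth, S.; Richtárik, P. 2020. Lower bounds and optimal algorithms for personalized federated learning. *NeurIPS*.
- Johnson, R.; Zhang, T. 2013. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*.
- Khaled, A.; Jin, C. 2023. Faster federated optimization under second-order similarity. *ICLR*.
- Kovalev, D.; Beznosikov, A.; Borodich, E.; Gasnikov, A.; Scutari, G. 2022. Optimal gradient sliding and its application to distributed optimization under similarity. arXiv:2205.15136.
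- Lecué, G.; Mendelson, S. 2017. Sparse recovery under weak moment assumptions. *J. Eur. Math. Soc.* 19.
- Lin, D.; Han, Y.; Ye, H.; Zhang, Z. 2023. Stochastic distributed optimization under average second-order similarity: algorithms and analysis. arXiv:2304.07504.
- Lin, I-C.; Yağan, O.; Joe-Wong, C. 2025. FedSPD: a soft-clustering approach for personalized decentralized federated learning. *UAI*. arXiv:2410.18862.
- Lovász, L.; Vempala, S. 2007. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30.
- Marfoq, O.; Neglia, G.; Bellet, A.; Kameni, L.; Vidal, R. 2021. Federated multi-task learning under a mixture of distributions. arXiv:2108.10252.
- Monteiro, R.; Svaiter, B. 2013. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.* 23.
- Nesterov, Y. 2004. *Introductory Lectures on Convex Optimization*. Kluwer.
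- Ruan, Y.; Joe-Wong, C. 2022. FedSoft: soft clustered federated learning with proximal local updating. *AAAI*. arXiv:2112.06053.
- Shamir, O.; Srebro, N.; Zhang, T. 2014. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*.
- Sion, M. 1958. On general minimax theorems. *Pacific J. Math.* 8.
- Voiculescu, D.; Dykema, K.; Nica, A. 1992. *Free Random Variables*. AMS.
- Wang, R. 2026. Hessian-similar optimization with capped participation: lower bounds and virtual masters. arXiv:2610.33835.
- Woodworth, B.; Srebro, N. 2016. Tight complexity bounds for optimizing composite objectives. arXiv:1605.08003.
- Yu, Q.; Li, S.; Raviv, N.; Kalan, S. M. M.; Soltanolkotabi, M.; Avestimehr, S. 2019. Lagrange coded computing: optimal design for resiliency, security, and privacy. *AISTATS*.

## A Proof of Theorems

### A.1 Proof of Lemmas 1 and 2

For Lemma 1, choosing $\beta=u_k$ for the purest client gives error at most $\|e_s-u_k\|_1=2\iota_s$. Conversely, take $z_s=(1,0)$ and $z_j=(0,1)$ for $j\ne s$. The distance from $z_s$ to the line spanned by $(u_{ks},1-u_{ks})$ is
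$$\frac{1-u_{ks}}{\sqrt{u_{ks}^2+(1-u_{ks})^2}}\ge\iota_s .$$

For Lemma 2, the objective in (1) is bilinear in the Gram matrix of the $z_j$ and the matrix $\mathbb E_\pi(e_s-\beta)(e_s-\beta)^\top$. Both range over convex sets, and the first set is compact. By the minimax theorem (Sion 1958), there are $z'_j$ in the unit ball of $\mathbb R^S$ such that
$$\Big\|z'_s-\sum_j\beta_jz'_j\Big\|\ge\sigma\quad\text{for all }\beta\in\mathcal B_r .$$
The set $\mathcal B_r$ is closed under scaling. Applying this inequality to $\beta/\beta_s$ when $\beta_s\neq0$ shows that $\|\sum_{j\ne s}\beta_jz'_j\|\ge\sigma|\beta_s|$ on $\mathcal B_r$.

Let $e_0$ be a new coordinate vector. Put $z_s=\sigma e_0$, and $z_j=z'_j$ for $j\ne s$. Every $w\in W$ equals $\sigma\beta_se_0+\sum_{j\ne s}\beta_jz'_j$ for some $\beta\in\mathcal B_r$. Hence $\langle w,e_0\rangle^2\le\|w\|^2/2$. ∎

### A.2 Proof of Theorem 1

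**A chain with vector-valued links.** Let $E=\mathbb R^{S+1}$ and $H=\bigoplus_{n=0}^JE^{\otimes n}$, where $J$ is chosen later. For $z\in E$, let $C(z)$ send $h$ to $z\otimes h$ on levels below $J$, and to zero on level $J$. Its transpose sends $y\otimes h$ to $\langle z,y\rangle h$ and kills level $0$. The symmetric operator
$$X(z)=C(z)+C(z)^\top$$
is linear in $z$ and has norm at most $2\|z\|$.

Take the vectors $y_k$ of Lemma 2 and any sequence of clients $k_1,k_2,\dots$. Define $V_0=E^{\otimes0}$ and
$$V_t=\operatorname{span}\big\{y_{k_t}^{\otimes i_t}\otimes\cdots\otimes y_{k_1}^{\otimes i_1}:\ i_1,\dots,i_t\ge0,\ i_1+\dots+i_t\le J\big\}.$$
These spaces increase with $t$, and each is the direct sum of its intersections with the levels. Moreover, $V_t$ is invariant under $X(y_{k_t})$.

**Lemma 3.** If $P\ge1$ and $5P\le n\le J$, then $\|\Pi_{V_{rP}}e_0^{\otimes n}\|^2\le1/2$.

*Proof.* Split the clients into consecutive blocks of length $r$. Let $W_p$ be the span of the $y_k$ in block $p$. Put
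$$Y_{n,p}=\sum_{i_1+\dots+i_p=n}W_p^{\otimes i_p}\otimes\cdots\otimes W_1^{\otimes i_1},$$
with $Y_{0,p}=\mathbb R$ and $Y_{n,0}=0$ for $n\ge1$. Level $n$ of $V_{rP}$ lies in $Y_{n,P}$. Since $Y_{n,p-1}\subset Y_{n,p}$,
$$Y_{n+1,p}\subset W_p\otimes Y_{n,p}+E\otimes Y_{n,p-1}=(W_p\otimes Y_{n,p})\oplus(W_p^\perp\otimes Y_{n,p-1}).$$
Let $a_{n,p}=\|\Pi_{Y_{n,p}}e_0^{\otimes n}\|^2$, which is nondecreasing in $p$. Lemma 2 now gives
$$a_{n+1,p}\le\tfrac12(a_{n,p}+a_{n,p-1}).$$
By induction, $a_{n,p}\le2^p(3/4)^n$. Finally, $2(3/4)^5<1/2$. ∎

**The instance.** For each $s$, let $r_s$ attain the maximum in Theorem 1. Let $P_s$ be the corresponding floor, and put $T_s=r_sP_s$. Call $s$ *active* if $P_s\ge1$. For active $s$, let $z_j^{(s)}$ be the vectors of Lemma 2 for $r_s$. For inactive $s$, set them to zero.

We work in $\mathbb R^d=H\otimes\mathbb R^M$, with $M$ chosen last. Let $K_0=E^{\otimes0}\otimes\mathbb R^M$. Choose points $p_s\in K_0$ at mutual distances at least $7$, and set $c_s^0=p_s$. Let $O_1,\dots,O_S$ be independent and uniform among the orthogonal maps that fix $K_0$ pointwise.

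Fix a smooth function $\phi$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. For symmetric $A$, define the *bump*
$$\Phi_A(v)=\tfrac12\phi(\|v\|)\langle v,Av\rangle .$$
The product rule gives $\|\nabla^2\Phi_A\|\le C_0\|A\|$ for an absolute constant $C_0\ge1$. Put
$$\eta=\frac L{32C_0},\qquad\theta_s=\eta\|z_s^{(s)}\|,\qquad A_{js}=O_s\big(X(z_j^{(s)})\otimes I\big)O_s^\top,\qquad \psi(v)=\tfrac12(\|v\|-1)_+^2 .$$
With deterministic vectors $b_j\in K_0$ specified below, define
$$F_j(x)=\frac{\mu+2\theta_j}2\|x-p_j\|^2+\frac L4\psi(x-p_j)-\langle b_j,x\rangle-\eta\sum_s\Phi_{A_{js}}(x-p_s). \tag{6}$$

We check Assumption 1. The bumps have disjoint supports, and each contributes at most $2C_0\eta=L/16$ to the norm of the Hessian. Also $0\preceq\nabla^2\psi\preceq I$, and $\nabla^2\psi(v)\succeq I/2$ for $\|v\|\ge2$.

- Where $\|x-p_j\|<2$, the only bump contributes $-\eta A_{jj}$, of norm at most $2\theta_j$. So $\nabla^2F_j\succeq\mu I$.
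- Elsewhere, $\nabla^2F_j\succeq(\mu+L/8-L/16)I$.
- In both regions, $\nabla^2F_j\preceq(L/2+L/16+L/4+L/16)I\preceq LI$.

These bounds hold off one sphere, and $F_j$ is $C^1$, so Assumption 1 follows. It also holds after deleting any set of bumps.

**The minimizers.** For inactive $s$, take $b_s=0$, so that $c_s^*=p_s$. For active $s$, define $\nu>0$ by $2\cosh\nu=2+\mu/\theta_s$. Let
$$h=\sum_{n=0}^Jh_ne_0^{\otimes n},\qquad h_n\propto\sinh\big((J+1-n)\nu\big),\qquad\|h\|=1.$$
Then $(\mu+2\theta_s)h_n=\theta_s(h_{n-1}+h_{n+1})$ for $1\le n\le J$, where $h_{J+1}=0$. Fix a unit vector $v_\circ\in\mathbb R^M$. The vector
$$b_s=\big((\mu+2\theta_s)h-\theta_sX(e_0)h\big)\otimes v_\circ$$
therefore lies in $K_0$. Differentiating (6) shows that
$$c_s^*=p_s+O_s(h\otimes v_\circ),$$
and Assumption 2 holds.

Since $e^{\nu/2}-e^{-\nu/2}=\sqrt{\mu/\theta_s}$, Bernoulli's inequality gives
$$\nu\le2\log\big(1+\sqrt{\mu/\theta_s}\big)\le2\sqrt{32C_0}\;\omega_s(r_s).$$
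Take $c_0=1/(10\sqrt{32C_0})$, so that $e^{-5P_s\nu}\ge3\epsilon$. As $J\to\infty$, the sum $\sum_{n\ge5P_s}h_n^2$ tends to $e^{-10P_s\nu}$. Fix $J$ so large that, for every active $s$,
$$\sum_{n\ge5P_s}h_n^2>4\epsilon^2. \tag{7}$$

**Each task concerns at most one cluster.** Let $\mathcal N_s$ be the open ball of radius $3$ around $p_s$. Given a task, let $w^\emptyset$ be its solution when all bumps are deleted. This point does not depend on the rotations. Say the task has *type $s$* if $w^\emptyset\in\mathcal N_s$.

If the task has no type, all bumps and their gradients vanish at $w^\emptyset$. The true answer is then the answer without bumps.

Suppose it has type $s$, and let $w^s$ be its solution when only the bumps at $p_s$ are kept. If $w^s\notin\mathcal N_s$, then $w^s$ is stationary without bumps, so $w^s=w^\emptyset\in\mathcal N_s$. This is a contradiction. Thus $w^s\in\mathcal N_s$, where all other bumps vanish, and $w^s$ is the true solution. The answer therefore depends only on $O_s$. For $\lambda=\infty$ the same conclusions are immediate.

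**The rotation hides the chain.** Fix an active $s$, and abbreviate $O=O_s$ and $T=T_s$.

**Lemma 4.** Let a deterministic adaptive procedure issue $T$ tasks to the instance that has only the bumps at $p_s$. With probability at least $1-2T\dim H/M$, the center $c$ of its last task satisfies $\|c-c_s^*\|>\epsilon$.

*Proof.* View elements of $H\otimes\mathbb R^M$ as matrices with $M$ columns. We construct a filtration $\mathcal G_t$ and adapted, independent standard Gaussian matrices $g_1,g_2,\dots$. Let $R_t\subset\mathbb R^M$ be the span of the rows of $g_1,\dots,g_t$. Let $V_t$ correspond to the clients actually queried, and put
$$K_t=V_t\otimes\mathbb R^M+H\otimes R_t,\qquad\text{so that}\qquad K_t^\perp=V_t^\perp\otimes R_t^\perp .$$
We maintain three properties, all of which hold at $t=0$.

1. The first $t$ tasks and answers, the space $K_t$, and the restriction $O|_{K_t}$ are $\mathcal G_t$-measurable.
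2. Given $\mathcal G_t$, the map $O$ is uniform among orthogonal maps with that restriction.
3. The first $t$ centers lie in $OK_t$.

The next task $(k,c,\lambda)$ is $\mathcal G_t$-measurable. Let $c^\perp$ be the component of $c$ orthogonal to $OK_t$, and draw a fresh standard Gaussian $g'$. If $c^\perp=0$, set $g_{t+1}=g'$. Otherwise, property 2 shows that $\xi=O^\top c^\perp/\|c^\perp\|$ is conditionally uniform on the unit sphere of $K_t^\perp$, and we set
$$g_{t+1}=\Pi_{K_t}g'+\|\Pi_{K_t^\perp}g'\|\,\xi .$$
In both cases $g_{t+1}$ is standard Gaussian given $\mathcal G_t$. Almost surely $O^\top c\in K_t+\mathbb Rg_{t+1}\subset K_{t+1}$, which is property 3.

Form $\mathcal G_{t+1}$ by revealing $g'$ and $O^\top c^\perp$, and then $O|_{K_{t+1}}$. This conditions $O$ first on the preimage of a known vector, and then on its restriction to a known subspace. Property 2 is therefore preserved.

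It remains to show that the answer is determined. By linearity, the bump in $f_k$ has matrix $O(X(y_k)\otimes I)O^\top$. This symmetric matrix leaves $OK_{t+1}$ invariant. That subspace also contains $c$ and all $p_j$ and $b_j$. Hence $f_k$ and $\|\cdot-c\|^2$ are invariant under reflection in $OK_{t+1}$. The unique solution $w$ lies in this subspace, and so does $\nabla f_k(w)$. The restriction of $f_k$ to the subspace is determined by $O|_{K_{t+1}}$. This proves property 1.

The last center $c$ and the point $p_s$ both lie in $OK_T$. By Lemma 3 and (7), $\|\Pi_{V_T^\perp}h\|^2>2\epsilon^2$. Moreover,
$$\|c-c_s^*\|^2\ge\|\Pi_{K_T^\perp}(h\otimes v_\circ)\|^2=\|\Pi_{V_T^\perp}h\|^2\,\|\Pi_{R_T^\perp}v_\circ\|^2 .$$
The law of $R_T$ is rotation invariant, so $\mathbb E\|\Pi_{R_T}v_\circ\|^2\le T\dim H/M$. By Markov's inequality, the last factor is at least $1/2$ with the stated probability. ∎

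**Conclusion of the proof.** Fix the server's coins, an advice string, and all $O_j$ with $j\ne s$. Tasks not of type $s$ can then be answered without $O_s$. The first $T_s$ tasks of type $s$ form a procedure as in Lemma 4. If the server halts with fewer, fill the remaining places with tasks centered at $\hat c_s$. If it never halts and issues fewer, fill them arbitrarily.

Take a union bound over advice strings. The probability of an $\epsilon$-accurate $\hat c_s$ after fewer than $T_s$ tasks of type $s$ is at most $2^{B+1}T_s\dim H/M$. Choose $M$ so that this is at most $1/6$ for every $s$.

A correct server thus issues at least $T_s$ tasks of type $s$ with probability at least $1/2$. The types are disjoint, so the expected total is at least $\frac12\sum_sT_s$. Some fixed choice of the rotations attains at least this average. ∎

### A.3 Proof of Theorem 2

Fix $s$ and drop it from the notation. If $\Lambda=0$, then $\sigma(1)=0$. Lemma 1 then gives a pure client, and one task suffices. So assume $\Lambda>0$.

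The inequality $\omega(r)\ge r/\Lambda$, applied at $r=1$ and at $r=r(\delta)-1$, gives
$$L\sigma(1)\le\frac\mu{(e^{1/\Lambda}-1)^2}\le\mu\Lambda^2,\qquad r(\delta)\le\min\Big\{S,\ 1+\Lambda\log\big(1+\sqrt{\mu/\delta}\big)\Big\}. \tag{8}$$
Let $\mathcal C(m,\tau)$ be the least number of tasks with which a nesting of the routines achieves (3).

**Lemma 5.** Let $0<\tau\le1/4$ and $0<a\le1/2$.

(i) If $\tau m\ge8L\sigma(1)$, then $\mathcal C(m,\tau)\le2$.

(ii) $\mathcal C(m,2\tau^2)\le2\,\mathcal C(m,\tau)+2r(\tau^2m/2)$.

(iii) $\mathcal C(m,\tau)\le O\big(\frac1a\log\frac1{a\tau}\big)\big[\mathcal C(m/a^2,1/4)+r(a^2\tau m/15)\big]$.

*Proof.* Write $x^*=\operatorname{argmin}\Psi$ and $D=\|y-x^*\|$. We repeatedly use $m\|x-x^*\|\le\|\nabla\Psi(x)\|$.

(i) Let $\delta_0=2L\sigma(1)$. By Lemma 1, $\nabla(F-f_k)$ is $\delta_0$-Lipschitz for the purest client $k$. The output $w$ of LOCAL satisfies
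$$\nabla\Psi(w)=\nabla(F-f_k)(w)-\nabla(F-f_k)(y)-\delta_0(w-y).$$
Hence $\|\nabla\Psi(w)\|\le2\delta_0(D+\|\nabla\Psi(w)\|/m)$. Since $4\delta_0\le\tau m$, this gives $\|\nabla\Psi(w)\|\le4\delta_0D\le\tau mD$.

(ii) The first call in SQUARE gives $\|x-x^*\|_{L^2}\le\tau D$. By (4), the error $\xi$ of $G_\delta(x)$ has $\|\xi\|_{L^2}\le\delta(1+\tau)D$. The second call solves $\Psi+\langle\xi,\cdot\rangle$, whose minimizer is within $\|x-x^*\|+\|\xi\|/m$ of $x$. Its output therefore satisfies
$$\|\nabla\Psi(\hat x)\|_{L^2}\le\tau^2mD+(1+\tau)\|\xi\|_{L^2}\le2\tau^2mD .$$

(iii) Put $m'=m/a^2$, $\ell=m'-m\ge\frac34m'$, $\gamma=\delta/m=a^2\tau/15$ and $Z=mD^2$. Define
$$\mathcal E_t=\Psi(x_t)-\Psi(x^*)+\frac m2\|v_t-x^*\|^2 .$$

*Initialization.* Line 4 solves $\Psi+\frac\ell2\|\cdot-y\|^2$, whose minimizer is within $D$ of $y$. Thus $\|x_0-y\|_{L^2}\le\frac54D$ and $\|\nabla\Psi(x_0)\|_{L^2}\le\frac32m'D$. Since $\Psi(x_0)-\Psi(x^*)\le\|\nabla\Psi(x_0)\|^2/(2m)$, we get $\mathbb E\mathcal E_0\le2a^{-4}Z$.

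*One step.* Let $\xi_t$ and $\xi'_t$ be the gradient errors in lines 7 and 8. Put
$$g_t=\nabla\Psi(x_t),\qquad d_t=\ell(x_t-y_t),\qquad\rho_t=g_t+d_t,\qquad\bar v=(1-a)v_{t-1}+ax_t .$$
Let $\tilde{\mathcal E}_t$ be $\mathcal E_t$ with $v_t$ replaced by $\bar v-\frac amg_t$. Line 6 gives
$$a(\bar v-x^*)=(1-a)(x_t-x_{t-1})+a(x_t-x^*)-d_t/m' .$$
Strong convexity of $\Psi$ and convexity of the squared norm give
$$\Psi(x_t)-\big\langle g_t,(1-a)(x_t-x_{t-1})+a(x_t-x^*)\big\rangle\le(1-a)\Psi(x_{t-1})+a\Psi(x^*)-\frac{am}2\|x_t-x^*\|^2,$$
$$\|\bar v-x^*\|^2\le(1-a)\|v_{t-1}-x^*\|^2+a\|x_t-x^*\|^2 .$$
Expanding the square in $\tilde{\mathcal E}_t$ and using these three relations, we obtain
$$\tilde{\mathcal E}_t\le(1-a)\mathcal E_{t-1}+\frac{\|\rho_t\|^2-\|d_t\|^2}{2m'}. \tag{9}$$

The inner problem in line 7 has gradient $\rho_t+\xi_t$ at $x_t$. By (3),
$$\|\rho_t+\xi_t\|_{L^2}\le\tfrac14\big(m'\|x_t-y_t\|_{L^2}+\|\rho_t+\xi_t\|_{L^2}\big),$$
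so $\|\rho_t+\xi_t\|_{L^2}\le\frac49\|d_t\|_{L^2}$. Hence $\mathbb E\|\rho_t\|^2\le\frac12\mathbb E\|d_t\|^2+2\mathbb E\|\xi_t\|^2$. Together with $\|g_t\|^2\le2\|\rho_t\|^2+2\|d_t\|^2$, this yields
$$\mathbb E\big[\|\rho_t\|^2-\|d_t\|^2+\tfrac16\|g_t\|^2\big]\le\tfrac83\mathbb E\|\xi_t\|^2 . \tag{10}$$

*Gradient errors.* We have $\|y_t-x^*\|^2\le2\mathcal E_{t-1}/m$ and $\|x_t-x^*\|^2\le2\tilde{\mathcal E}_t/m$. So (4) gives
$$\mathbb E\|\xi_t\|^2\le4\gamma^2m(\mathbb E\mathcal E_{t-1}+Z),\qquad\mathbb E\|\xi'_t\|^2\le4\gamma^2m(\mathbb E\tilde{\mathcal E}_t+Z).$$
The first bound, with (9) and (10), gives
$$\mathbb E\tilde{\mathcal E}_t+\frac{\mathbb E\|g_t\|^2}{12m'}\le(1-a+2\gamma^2)\mathbb E\mathcal E_{t-1}+2\gamma^2Z. \tag{11}$$
The second, with $\|v+v'\|^2\le(1+\frac a4)\|v\|^2+(1+\frac4a)\|v'\|^2$, gives
$$\mathbb E\mathcal E_t\le(1+\tfrac a4+5\gamma^2)\mathbb E\tilde{\mathcal E}_t+5\gamma^2Z .$$
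Since $\gamma^2\le a/28$, it follows that $\mathbb E\mathcal E_t\le(1-a/2)\mathbb E\mathcal E_{t-1}+8\gamma^2Z$. Therefore
$$\mathbb E\mathcal E_t\le\big(2a^{-4}e^{-at/2}+16\gamma^2/a\big)Z .$$
Applying (11) at $t=n$ yields
$$\mathbb E\|g_n\|^2\le\big(24a^{-6}e^{-a(n-1)/2}+204\gamma^2a^{-3}\big)m^2D^2\le\tau^2m^2D^2 .$$
The routine makes $n+1$ inner calls and $2n$ gradient estimates. ∎

**Constant accuracy.** Write $x=\Lambda\sqrt{\mu/m}$ and $\chi(x)=\mathcal C(m,1/4)$. If $x\le1/6$, then (8) and part (i) give $\chi(x)\le2$. If $x>1/6$, then $r(a^2m/60)\le11x/a$, and part (iii) gives
$$\frac{\chi(x)}x\le A\Big(\frac{\chi(ax)}{ax}+\frac1{a^2}\Big),\qquad 2\le A=O(\log(1/a)).$$
For $x\le2S$, the argument reaches $(a/6,1/6]$ after $j\le1+\log(12S)/\log(1/a)$ steps. Thus $\chi(x)/x\le8A^j/a^2$. Choosing $\log(1/a)=\sqrt{\log(12S)\log\log(12S)}$ gives
$$\chi(x)\le\Gamma_0x\quad\text{for }1/6<x\le2S, \tag{12}$$
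where $\Gamma_0\ge1$ has the form stated for $\Gamma$.

**High accuracy when $\Lambda>2S$.** Apply part (iii) with $m=\mu$, $a=S/\Lambda$ and $\tau=\epsilon/2$. The inner problem has $x=S$, and $r(\delta)\le S$. Also $\Lambda\le S/\log(1+\kappa^{-1/2})\le2S\sqrt\kappa$. By (12), the cost is $O(\Gamma_0\Lambda\log(\kappa/\epsilon))$.

**High accuracy when $\Lambda\le2S$.** Let $t_0=\log2$ if $\Lambda>1/3$, and $t_0=1/\Lambda$ otherwise. In both cases $\Lambda t_0\ge1/5$. Put
$$t_i=2^it_0,\qquad\tau_i=\tfrac12e^{-t_i},\qquad\mathcal C_i=\mathcal C(\mu,\tau_i).$$
If $\Lambda>1/3$, then (12) gives $\mathcal C_0\le\Gamma_0\Lambda$. Otherwise $8(e^{1/\Lambda}-1)^{-2}\le\tau_0$, so (8) and part (i) give $\mathcal C_0\le2$. In both cases $\mathcal C_0/t_0\le2\Gamma_0\Lambda$.

By (8), $r(\tau_i^2\mu/2)\le\min\{S,8\Lambda t_i\}$. Since $\tau_{i+1}=2\tau_i^2$, part (ii) gives
$$\frac{\mathcal C_{i+1}}{t_{i+1}}\le\frac{\mathcal C_i}{t_i}+\Lambda\min\{5S2^{-i},8\}.$$
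Hence $\mathcal C_i=O((\Gamma_0+\log S)\Lambda t_i)$. Take the first $i$ with $t_i\ge\log(1/\epsilon)$. Either $i=0$ and the cost is at most $2$, or $t_i\le2\log(1/\epsilon)$.

In all cases $\|\hat c_s-c_s^*\|_{L^2}\le\epsilon/2$, so the success probability is at least $3/4$. Including the initial gradient, cluster $s$ costs at most $S+2+\Gamma\Lambda_s\log(\kappa/\epsilon)$ tasks. Summing over $s$ completes the proof. ∎

### A.4 Proof of Theorem 3

We use the following criterion. Suppose that
$$\beta_s^2\le\tfrac12\|\beta\|^2\quad\text{for all }\beta\in\mathcal B_r. \tag{13}$$
Taking $z_j=e_j$ in (1) gives $\sigma_s(r)\ge1/\sqrt2$, and so $\omega_s(r)\le2/\sqrt\kappa$. For $\epsilon$ below an absolute constant $\epsilon_0$, cluster $s$ then contributes $\Omega(r\sqrt\kappa\log(1/\epsilon))$ to Theorem 1.

Let $r=\lfloor c_1S/\log^2(eN/S)\rfloor\ge1$ and $t=\log(eN/r)$. Then $t\le(3+\log(2/c_1))\log(eN/S)$, so $rt^2\le S/6000$ when $c_1$ is small enough. It suffices to prove (13) for half of the clusters.

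Up to scaling its rows, $U$ is a matrix $Y$ of independent standard exponential variables. It has rank $S$ almost surely. We may therefore take $\beta=Y^\top\alpha$ for a unit vector $\alpha$ with at most $r$ nonzero entries.

*Lower bound on $\|\beta\|$.* For fixed $\alpha$, each $\beta_j$ is log-concave with variance $1$. Such a variable has density at most $1$ (Lovász and Vempala 2007), so $\mathbb P(|\beta_j|\le1/8)\le1/4$.

Consider the slabs $\{v:|\langle v,\alpha\rangle|\le1/8\}$. Each is an intersection of two half-spaces depending on $r$ coordinates. By Sauer's lemma, they cut at most
$$\mathcal S=\binom Nr\Big(\frac{eS}{r+1}\Big)^{2(r+1)}\le e^{5rt}$$
subsets from $S$ points. The Vapnik–Chervonenkis inequality bounds the probability that some empirical frequency over $S$ independent points deviates by more than $u$ by $8\mathcal Se^{-Su^2/32}$ (Devroye, Györfi, and Lugosi 1996, Theorem 12.5).

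Apply it to the columns of $Y$ with $u=1/4$. With probability at least $1-8e^{-S/1024}$, every $\alpha$ has $|\beta_j|>1/8$ for at least half of the indices $j$. Hence $\|\beta\|^2\ge S/128$.

*Upper bound on $\beta_s$.* By the Cauchy–Schwarz inequality, every $\alpha$ satisfies
$$\beta_s^2\le Z_s:=2rt^2+2\sum_{k=1}^N(Y_{ks}-t)_+^2 .$$
The $Z_s$ are independent, with mean $2rt^2+4r/e\le4rt^2$. Each is at most $16rt^2\le S/256$ with probability at least $3/4$. By Hoeffding's inequality, at least half of them satisfy this bound with probability at least $1-e^{-S/8}$. On both events, those clusters satisfy (13). ∎

### A.5 Proof of Theorem 4

The identity
$$\sum_{i=0}^{r-1}(-q)^i(e_{s+i}+qe_{s+i+1})=e_s-(-q)^re_{s+r}$$
gives $\sigma_s(r)\le q^r$. For the lower bound, take the unit vectors $z_j=b\sum_{i=0}^{S-1}(-q)^ie_{j+i}$, where $b^{-2}=\sum_{i=0}^{S-1}q^{2i}$. Since $S$ is odd,
$$z_j+qz_{j+1}=b(1+q^S)e_j .$$
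Thus $U$ has rank $S$, and any $r$ clients span only $r$ coordinate directions. The terms $q^{2i}$ are nonincreasing, so
$$\sigma_s(r)^2\ge b^2\sum_{i=r}^{S-1}q^{2i}\ge q^{2r}(1-r/S).$$

At $r=\lfloor\min\{S/2,1/(1-q)\}\rfloor$ we have $q^r\ge e^{-9}$, so $\Lambda_s=\Omega(r\sqrt\kappa)$. Conversely, concavity of the logarithm gives, for $r<S$,
$$\omega_s(r)\ge\kappa^{-1/2}\log(1+q^{-r/2})\ge\kappa^{-1/2}\max\{\log2,\ r(1-q)/2\}.$$
Substituting this into (2) gives the matching upper bound. ∎

### A.6 Proof of Theorem 5

Let $\zeta_j=\cos\frac{(2j-1)\pi}{2S}$ and $t_k=4S+k$. Define $u_{kj}\propto1/(t_k-\zeta_j)$. This is a row-scaled Cauchy matrix, so it is positive and has rank $S$.

Let $r=\lfloor S/16\rfloor$. Every $\beta\in\mathcal B_r$ has the form
$$\beta_j=\frac{Q(\zeta_j)}{\prod_{k\in I}(t_k-\zeta_j)},\qquad|I|=r,\quad\deg Q<r .$$
The denominators differ by a factor of at most $(1+\frac1{2S})^r\le2$. Expand $Q$ in Chebyshev polynomials, with coefficients $a_0,\dots,a_{r-1}$. These polynomials are bounded by $1$ on $[-1,1]$. They are orthogonal on the nodes $\zeta_j$, with squared norms at least $S/2$. Hence
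$$Q(\zeta_s)^2\le r\sum_ia_i^2\le\frac{2r}S\sum_jQ(\zeta_j)^2 .$$
It follows that $\beta_s^2\le(8r/S)\|\beta\|^2$, so (13) holds for every $s$. Together with (5), this proves the first claim.

Now suppose the risks are quadratic, and let $x_1,\dots,x_S$ be any points. Let $x(t)$ be the vector polynomial of degree less than $S$ with $x(\zeta_s)=x_s$. Put $\pi_j(t)=\prod_{i\ne j}(t-\zeta_i)$. The gradients are affine, so
$$R(t)=\sum_j\pi_j(t)\nabla F_j(x(t))$$
is a polynomial of degree at most $2S-2$. Its value at $t_k$ is a known multiple of $\nabla f_k(x(t_k))$. One task per client therefore determines $R$, and with it every $\nabla F_s(x_s)=R(\zeta_s)/\pi_s(\zeta_s)$. Running $S$ copies of Nesterov's method with restarts in parallel costs $O(S\sqrt\kappa\log(1/\epsilon))$ tasks. ∎
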